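# Optimal Guarantees for Data-Driven Sequential Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted sequential search when the distribution of alternative values is unknown and performance is measured against Pandora's rule, which knows it. Brown and Uru (2025) placed the best guarantee valid for all discount factors between $1/e$ and $1/2$ for arbitrary distributions, and between 53% and 83.1% for monotone hazard rate (MHR) distributions. We close both gaps. For arbitrary distributions, we find the maximin ratio over all policies at every discount factor. A static policy attains it, and $1/e$ is tight. For MHR distributions, the optimal guarantee is $2/(3W(2))\approx 78.2\%$, where $W$ is the Lambert function. It is achieved by randomizing between two consecutive numbers of explorations. Deterministic policies can guarantee exactly $e/(e+1)\approx 73.1\%$. Along the way we prove Brown and Uru's conjecture that exponential and point distributions are the worst MHR distributions for static policies.

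## 1 Introduction

We study the search problem of Weitzman (1979) for a decision maker (DM) who does not know the distribution of alternative values. The DM explores alternatives one at a time and may stop and take the best one seen. Rewards are discounted by a factor $\delta$ per exploration. A policy's *competitive ratio* is the smallest fraction of the full-information reward that it earns over a given class of distributions.

This formulation is due to Brown and Uru (2025), henceforth BU. Their Theorem 1 finds the best *static* policy, meaning one that fixes the number of explorations in advance, for arbitrary distributions. Their Theorem 2 gives a larger guarantee for MHR distributions. Neither matches their performance limits for general policies. We determine the optimal guarantees over all $\delta$:

| Distributions and policies | BU guarantee | BU limit | Exact value |
|---|---|---|---|
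| Arbitrary, all policies | $1/e$ | $1/2$ | $1/e$ |
| MHR, all policies | 53.4% | 83.1% | $2/(3W(2))\approx78.2\%$ |
| MHR, deterministic policies | 53.4% | 83.1% | $e/(e+1)\approx73.1\%$ |

In each row the optimal guarantee is reached without using the observed values to decide when to stop. For MHR distributions we also find the exact maximin ratio for $\delta\le 9/13$, and the order of its distance from one as $\delta\to1$. Its exact value at an individual $\delta>9/13$ remains open.

Schlag and Zapechelnyuk (2021) study a related model with an outside option. They require a guarantee after every history and obtain $1/4$. Correa et al. (2019) prove a tight $1/e$ bound for an unknown distribution with a finite horizon and no recall, using Ramsey's theorem. Our limits rest instead on the Hunt–Stein invariance principle, developed for sequential problems by Kiefer (1957); see Samuels (1981) for minimax stopping with uniform values. Comparing MHR distributions with truncated exponentials goes back to Barlow and Marshall (1964). Kleer et al. (2026) use exponentials of unknown rate to obtain a tight MHR limit in pricing.

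All proofs are in the appendix. Comparisons with BU refer to their workshop paper. We have not consulted their longer manuscript and do not rely on it.

## 2 Model

Values $v_1,v_2,\dots$ are independent draws from a distribution $F$ on $[0,\infty)$ with finite positive mean. Write $\bar F=1-F$ and $M_n=\max_{i\le n}v_i$. A policy $\pi\in\Pi$ chooses a stopping time $\tau\ge1$ using $\delta\in(0,1)$, the observed values and an independent random seed. It is *deterministic* if it ignores the seed. Its expected reward is $V^\pi_F=\mathbb E[\delta^\tau M_\tau]$, with reward zero if $\tau=\infty$.

Put $r=(1-\delta)/\delta$. The *Pandora benchmark* $V_F^*=\sup_\pi V_F^\pi$ is the unique solution of $V=\delta\,\mathbb E\max\{V,v_1\}$ (Weitzman, 1979), or equivalently of

$$rV=\int_V^\infty \bar F(t)\,dt. \tag{1}$$

The *maximin ratio* of a class $\mathcal F$ is

$$\rho_\delta(\mathcal F)=\sup_{\pi\in\Pi}\ \inf_{F\in\mathcal F}\ \frac{V_F^\pi}{V_F^*}.$$

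The class $\mathcal F_{\rm arb}$ contains all distributions as above. The class $\mathcal F_{\rm mhr}$ contains those for which $\bar F(0)=1$ and $-\log\bar F:[0,\infty)\to[0,\infty]$ is convex. As in BU, it includes point distributions.

The static policy $\pi_n$ explores $n$ alternatives. The policy $\pi_{n,q}$ explores $N$ alternatives, where $N=n+1$ with probability $q$ and $N=n$ otherwise.

## 3 Maximin Ratio for Arbitrary Distributions

We start with a limit that applies whenever nature can choose the scale of the values. For a distribution $G$ on $(0,\infty)$ with finite mean, let $G_s$ be $G$ scaled by $s>0$, so that $V^*_{G_s}=sV^*_G$.

**Lemma 1.** *Let the $v_i$ have distribution $G$. Let $\tau_s$ be the time at which a policy $\pi$ stops when shown the sequence $s,\ sv_2/v_1,\ sv_3/v_1,\dots$. Then*

$$\inf_{s>0}\frac{V^\pi_{G_s}}{s}\le\sup_{s>0}\mathbb E\big[\delta^{\tau_s}M_{\tau_s}\big].$$

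Thus we only need to bound policies that see ratios of values. For the class $\mathcal F_a$ of distributions $F(t)=(t/s)^a$ on $[0,s]$, with $s$ unknown, these ratios carry no information about the running maximum. This gives the following extension of BU's Theorem 3, which is the case $a=1$.

**Proposition 1.** *Let $a>0$ and $G(t)=t^a$ on $[0,1]$. For every $\delta\in(0,1)$,*

$$\rho_\delta(\mathcal F_a)=\frac1{V_G^*}\max_{n\ge1}\frac{\delta^n\,na}{na+1}.$$

BU show that a rare prize among zeros is hard for static policies, but a dynamic policy can recognize such a prize and stop. As $a\to0$, the class $\mathcal F_a$ is equally hard for static policies and leaves a dynamic policy nothing to recognize.

**Theorem 1.** *Let $\delta\in(0,1)$ and $n=\lfloor1/(1-\delta)\rfloor$. Then*

$$\rho_\delta(\mathcal F_{\rm arb})=n\delta^{n-1}(1-\delta),$$

*and $\pi_n$ is maximin optimal among all policies. In particular, $\inf_\delta\rho_\delta(\mathcal F_{\rm arb})=1/e$. Moreover, $\pi_n$ earns at least the fraction $n\delta^{n-1}(1-\delta)$ of the larger benchmark $\mathbb E[\sup_k\delta^kv_k]$.*

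The guarantee of $\pi_n$ against Pandora's rule is BU's Theorem 1. The matching limit replaces the bound $1/(1+\delta)$ in their Proposition 2.

## 4 Maximin Ratio for Monotone Hazard Rate Distributions

Let $W$ be the inverse of $t\mapsto te^t$ on $[0,\infty)$, let $H_n=\sum_{k\le n}1/k$, and put $w=W(\delta/(1-\delta))$. Then $w$ increases with $\delta$, and

$$e^{-w}=rw,\qquad w/\delta=w+e^{-w}. \tag{2}$$

By (1), the benchmark is $w$ for the unit exponential and $\delta$ for a point mass at one. Hence the ratios of $\pi_{n,q}$ on point and exponential distributions are, respectively,

$$A_{n,q}=\mathbb E[\delta^{N-1}],\qquad B_{n,q}=\mathbb E[\delta^NH_N]/w.$$

We first solve nature's problem.

**Proposition 2.** *Let $n\ge1$ and $q\in[0,1]$. If $q=0$ or $\delta\ge2/3$, then*

$$\min_{F\in\mathcal F_{\rm mhr}}\frac{V_F^{\pi_{n,q}}}{V_F^*}=\min\{A_{n,q},B_{n,q}\}.$$

The case $q=0$ is BU's Conjecture 1. The proof replaces $F$ by a truncated exponential with the same benchmark. A convexity argument then shows that the worst truncation is at one of the two extremes. This leads to our main result for the MHR class.

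**Theorem 2.** *We have*

$$\min_{\delta\in(0,1)}\rho_\delta(\mathcal F_{\rm mhr})=c:=\frac{2}{3W(2)}=0.78191\ldots$$

*For every $\delta$, some policy $\pi_{n,q}$ has competitive ratio at least $c$. At $\delta=2/3$, no policy has a larger ratio. If only deterministic policies are allowed, including dynamic ones, the optimal guarantee over all $\delta$ is $e/(e+1)$.*

**The Policies.** Set $\delta_0=0$ and $\delta_n=H_n/(H_n+e^{-H_n})$. The deterministic guarantee is achieved by using $\pi_n$ for $\delta\in(\delta_{n-1},\delta_n]$. BU designed this rule for exponential and point distributions, and proved the bound $e/(e+1)$ for those two families. The guarantee $c$ is achieved as follows.

- For $\delta\le2/3$, use $\pi_1$.
- For $2/3<\delta\le c^{1/3}$, use $\pi_{n,q}$ with $n\le3$ and $q$ chosen so that $A_{n,q}=c$.
- For $c^{1/3}<\delta\le\delta_4$, use $\pi_4$.
- For $\delta>\delta_4$, use the deterministic rule.

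**Exponential and Point Distributions.** These two families also limit dynamic policies. If $\delta\le9/13$ and the values are exponential with an unknown rate, no history justifies a third exploration.

**Proposition 3.** *For $\delta\le9/13$, a policy $\pi_{1,q}$ is maximin optimal among all policies, and*

$$\rho_\delta(\mathcal F_{\rm mhr})=\begin{cases}\delta/w,&\delta\le2/3,\\[4pt] \dfrac{\delta^2}{2(1-\delta)w+\delta(3\delta-2)},&2/3\le\delta\le9/13.\end{cases}$$

**Patient Search.** As $\delta\to1$, the guarantee in BU's Theorem 2 tends to about 53%, while their Corollary 1 allows a loss as small as order $\sqrt{1-\delta}$. The true loss vanishes at a logarithmic rate.

**Theorem 3.** *As $\delta\to1$,*

$$1-\rho_\delta(\mathcal F_{\rm mhr})=\Theta\!\left(\frac1{\log(1/(1-\delta))}\right),$$

*and static policies achieve this order.*

## References

Barlow, R. E. and Marshall, A. W. (1964), 'Bounds for distributions with monotone hazard rate, I', *Annals of Mathematical Statistics* **35**, 1234–57.

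Brown, D. B. and Uru, C. (2025), 'Data-driven sequential search', *NeurIPS 2025 ML×OR Workshop*. Longer manuscript: SSRN 5348531.

Correa, J., Dütting, P., Fischer, F. and Schewior, K. (2019), 'Prophet inequalities for i.i.d. random variables from an unknown distribution', *ACM Conference on Economics and Computation*. arXiv:1811.06114.

Kiefer, J. (1957), 'Invariance, minimax sequential estimation, and continuous time processes', *Annals of Mathematical Statistics* **28**, 573–601.

Kleer, P., van Leeuwaarden, J. and Noordenbos, D. (2026), 'Personalised versus posted pricing from samples', arXiv:2609.28181.

Samuels, S. M. (1981), 'Minimax stopping rules when the underlying distribution is uniform', *Journal of the American Statistical Association* **76**, 188–97.

Schlag, K. H. and Zapechelnyuk, A. (2021), 'Robust sequential search', *Theoretical Economics* **16**(4), 1431–70.

Weitzman, M. (1979), 'Optimal search for the best alternative', *Econometrica* **47**(3), 641–54.

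## Appendix A: Proofs for Section 3

### Proof of Lemma 1

Fix the values and the seed. Let $g(t)=\delta^\tau M_\tau$, where $\tau$ is the stopping time of $\pi$ on the sequence $(e^tv_i)_i$. Then $0\le g\le K:=\sum_i\delta^iv_i$, and $K$ is integrable. For $s=e^t$,

$$\mathbb E\,g(t)=V^\pi_{G_s}/s,\qquad \mathbb E\,g(t-\log v_1)=\mathbb E[\delta^{\tau_s}M_{\tau_s}].$$

The averages of $g(t)$ and $g(t-\log v_1)$ over $t\in[0,L]$ differ by at most $K\min\{1,|\log v_1|/L\}$. The infimum in the lemma therefore exceeds the supremum by at most the expectation of this quantity. That expectation tends to zero as $L\to\infty$, by dominated convergence. ∎

### Proof of Proposition 1

Under $G$, the variables $-\log v_i$ are independent exponentials of rate $a$. By memorylessness, the minimum of the first $n$ is independent of the vector of their excesses over that minimum. So $M_n$ is independent of $(v_i/v_1)_{i\le n}$ and the seed, and hence of the event $\{\tau_s=n\}$. Since $\mathbb EM_n=na/(na+1)$,

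$$\mathbb E[\delta^{\tau_s}M_{\tau_s}]=\sum_{n\ge1}\mathbb P(\tau_s=n)\frac{\delta^nna}{na+1}\le\max_n\frac{\delta^nna}{na+1}.$$

Lemma 1 gives the upper bound, and the best static policy attains it. ∎

### Proof of Theorem 1

*Limit.* Let $V_a$ be the benchmark for $G(t)=t^a$. By (1), $rV_a\le\mathbb Ev_1\le a$, so $V_a\to0$ as $a\to0$. Since $(1-t^a)/a\le-\log t$, dominated convergence gives

$$\frac{rV_a}{a}=\int_{V_a}^1\frac{1-t^a}{a}\,dt\longrightarrow\int_0^1(-\log t)\,dt=1.$$

Proposition 1 gives $\rho_\delta(\mathcal F_{\rm arb})\le(a/V_a)\max_kk\delta^k$ for every $a>0$. Hence

$$\rho_\delta(\mathcal F_{\rm arb})\le\max_k k\delta^{k-1}(1-\delta).$$

The $k$th term is at least its predecessor exactly when $k\le1/(1-\delta)$, so the maximum is at $k=n$.

*Guarantee.* Write $z=F(t)$. Every policy earns at most $\sup_k\delta^kv_k$, and

$$\mathbb E\sup_k\delta^kv_k\le\int_0^\infty\mathbb E\sup_k\delta^k\mathbf 1\{v_k>t\}\,dt=\int_0^\infty\frac{\delta(1-z)}{1-\delta z}\,dt.$$

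Also $V_F^{\pi_n}=\int_0^\infty\delta^n(1-z^n)\,dt$. Because $n(1-\delta)\le1$,

$$(1-\delta z)\sum_{j=0}^{n-1}z^j=1+(1-\delta)\sum_{j=1}^{n-1}z^j-\delta z^n\ge1-\big(1-n(1-\delta)\big)z^n\ge n(1-\delta).$$

Comparing the two integrands proves the guarantee.

Finally, $n\delta^{n-1}(1-\delta)$ decreases in $\delta$ on $[1-1/n,\,n/(n+1)]$. It is therefore at least $(n/(n+1))^n>1/e$, and it tends to $1/e$ as $\delta\to1$. ∎

## Appendix B: Proofs for Section 4

### Proof of Proposition 2

Point and exponential distributions are MHR, so only the lower bound needs proof.

*Step 1: reduction to truncated exponentials.* Let $F$ be MHR and $V=V_F^*>0$. By (1), $\bar F(V)>0$. Put $\lambda=-\log\bar F(V)/V\ge0$. Convexity gives $\bar F(t)\ge e^{-\lambda t}$ for $t\le V$ and $\bar F(t)\le e^{-\lambda t}$ for $t\ge V$. So there is $b\in(V,\infty]$ with

$$\int_V^be^{-\lambda t}dt=\int_V^\infty\bar F(t)\,dt.$$

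Define $\bar G(t)=e^{-\lambda t}\mathbf 1\{t<b\}$. By (1), $V_G^*=V$.

For any $k$, we have $\mathbb E_FM_k=\int_0^\infty\psi(\bar F)\,dt$, where $\psi(z)=1-(1-z)^k$ is increasing and concave. On $[0,V]$ we have $\psi(\bar F)\ge\psi(\bar G)$. On $[V,\infty)$, with $\bar F(\infty)=0$,

$$\psi(\bar F)-\psi(\bar G)\ge\psi'(\bar F)\,(\bar F-\bar G)\ge\psi'(\bar F(b))\,(\bar F-\bar G).$$

The last step holds because $\psi'(\bar F)-\psi'(\bar F(b))$ and $\bar F-\bar G$ are both nonpositive before $b$ and both nonnegative after it. The right side integrates to zero over $[V,\infty)$. Thus $\mathbb E_FM_k\ge\mathbb E_GM_k$ for all $k$, and we may replace $F$ by $G$.

If $\lambda=0$, then $G$ is a point distribution and we are done. Otherwise, rescale so that $\lambda=1$.

*Step 2: a one-variable inequality.* Put $p=1-e^{-b}$. By (1), the benchmark $V=V(p)$ satisfies

$$p=1-y+rV,\qquad y:=e^{-V}. \tag{3}$$

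This defines a smooth increasing bijection $V:[0,1]\to[0,w]$ with $V'=1/(y+r)$. The quantity $y$ decreases in $p$, and $y\ge e^{-w}=rw$.

Substituting $z=1-e^{-t}$ gives $\mathbb E_GM_k=\int_0^p(1-z^k)/(1-z)\,dz$. The reward of $\pi_{n,q}$ is therefore $\delta A_{n,q}f(p)$, where

$$f(0)=0,\qquad f'(p)=1+p+\dots+p^{n-1}+\beta p^n,\qquad\beta=q\delta^n/A_{n,q}\in[0,1].$$

Let

$$\kappa=\frac{\min\{A_{n,q},B_{n,q}\}}{\delta A_{n,q}}=\min\Big\{1+r,\frac{f(1)}w\Big\},\qquad h=f-\kappa V.$$

We must show that $h\ge0$ on $[0,1]$. We know that $h(0)=0$, $h'(0)\ge0$ and $h(1)\ge0$. It suffices to prove

$$h'(p_0)<0\ \text{ for some }p_0\in(0,1)\quad\Longrightarrow\quad h'\le0\ \text{ on }[p_0,1). \tag{4}$$

Indeed, if $h(p)<0$, then $h'$ is negative somewhere in $(0,p)$, and (4) would give $h(1)\le h(p)<0$.

*Step 3: proof of (4).* There are three cases.

*Case $w\ge1$.* Here $y\ge r$, so $(\log V')'=y/(y+r)^2$ increases with $p$. Thus $V'$ is log-convex. Sums, integrals and products of log-convex functions are log-convex. So $V(p)/p=\int_0^1V'(tp)\,dt$ is log-convex, and so is

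$$J(p)=p^{1-n}\big(1+V(p)/p\big)V'(p).$$

In particular, $J$ is convex on $(0,1]$.

Equation (3) gives $1-(1+r)(1-p)V'=r(p+V)V'$. Also, $(1-p)f'=1-p^n(1-\beta+\beta p)$. With $\theta=\kappa/(1+r)\in(0,1]$, these identities yield

$$\frac{(1-p)h'(p)}{p^n}=(1-\theta)p^{-n}+\theta rJ(p)-(1-\beta+\beta p).$$

The right side is convex on $(0,1]$, and the left side vanishes at $p=1$. This proves (4).

*Case $w<1$ and $n\ge2$.* By (2), both $y$ and $r$ exceed $1/e$. Hence $(1+r)(y+r)>2(e+1)/e^2>1$. Since $V\ge1-y$, equation (3) gives $p\ge(1+r)(1-y)$, and so $p(y+r)\ge1-y$. This rearranges to $1+p\ge(1+r)V'$. Therefore $f'\ge1+p\ge\kappa V'$, and $h'$ is never negative.

*Case $w<1$ and $n=1$.* Here $h'=1+\beta p-\kappa V'$. If $q=0$, then $h'$ decreases, because $V'$ increases. If $\delta\ge2/3$, then $w\ge W(2)>1/2$, so $y>r/2$. It follows that $V''=y/(y+r)^3$ increases with $p$. Then $h'$ is concave with $h'(0)\ge0$. Either way, (4) holds. ∎

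### Proof of Proposition 3

Fix a policy $\pi$. Let $q(s)$ be the probability that it continues after a first value $s$, and let $\bar q=\sup_{s>0}q(s)$. On a point mass at $s$, its ratio is at most $1-q(s)(1-\delta)$. So its competitive ratio is at most $A_{1,\bar q}$.

Now let the $v_i$ be unit exponentials. Let $\mathcal G_n$ be generated by the seed and $(v_i/v_1)_{i\le n}$, so that $\tau_s$ is a $(\mathcal G_n)$-stopping time. The sum $S_n=\sum_{i\le n}v_i$ has the Gamma$(n,1)$ distribution. It is independent of $(v_i/S_n)_{i\le n}$ and the seed, and hence of $\mathcal G_n$. The ratio $m_n=M_n/S_n\ge1/n$ is $\mathcal G_n$-measurable. Thus

$$Z_n:=\mathbb E[M_n\mid\mathcal G_n]=nm_n\ge1.$$

For $n\ge2$ we have $(1+1/n)^n\ge9/4$, so

$$\mathbb E[Z_{n+1}\mid\mathcal G_n]=\mathbb E[M_n+e^{-M_n}\mid\mathcal G_n]=Z_n+(1+m_n)^{-n}\le Z_n+\tfrac49\le\tfrac{13}9Z_n.$$

For $\delta\le9/13$, the process $(\delta^nZ_n)_{n\ge2}$ is therefore a nonnegative supermartingale. The event $\{\tau_s\ge2\}$ depends only on the seed and has probability $q(s)$. Optional stopping gives

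$$\mathbb E[\delta^{\tau_s}M_{\tau_s}]=\mathbb E[\delta^{\tau_s}Z_{\tau_s}]\le(1-q(s))\delta+\tfrac32q(s)\delta^2=wB_{1,q(s)}.$$

By Lemma 1, the competitive ratio is at most $\sup_sB_{1,q(s)}$. Note that

$$A_{1,q}=1-q(1-\delta),\qquad B_{1,q}=\frac\delta w\Big(1+q\big(\tfrac32\delta-1\big)\Big).$$

If $\delta\le2/3$, then $B_{1,q}\le B_{1,0}=\delta/w\le1$. By Proposition 2, $\pi_1$ attains this bound.

If $2/3\le\delta\le9/13$, then $B_{1,q}$ is nondecreasing in $q$. The competitive ratio of $\pi$ is thus at most $\min\{A_{1,\bar q},B_{1,\bar q}\}$, which $\pi_{1,\bar q}$ attains by Proposition 2. We have $A_{1,0}>B_{1,0}$. We also have $A_{1,1}<B_{1,1}$, because $w<1\le3\delta/2$. So an optimal $q$ solves $A_{1,q}=B_{1,q}$, which gives the stated formula. ∎

### Proof of Theorem 2

*Limits.* Proposition 3 gives $\rho_{2/3}(\mathcal F_{\rm mhr})=c$.

For deterministic policies, take $\delta=e/(e+1)$, so that $w=1$. A policy that continues after some first value $s>0$ has ratio at most $\delta$ on the point mass at $s$. Any other deterministic policy has ratio $\delta/w=\delta$ on the exponential.

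For the guarantees, Proposition 2 shows that it suffices to bound $A$ and $B$ for the policies listed in Section 4.

*The deterministic rule.* By (2), $w=H_n$ at $\delta=\delta_n$. Also, $B_{1,0}=1/(w+e^{-w})$ decreases in $\delta$, and $A_{1,0}=1$. So $\pi_1$ guarantees $e/(e+1)$ for $\delta\le\delta_1$, and it guarantees $c$ for $\delta\le2/3$.

Next,

$$\frac{d\log B_{n,0}}{d\log\delta}=n-\frac{1+we^w}{1+w}$$

decreases in $\delta$. So on any closed interval of discount factors, $B_{n,0}$ is smallest at an endpoint.

Let $n\ge2$. At $\delta_n$ we have $B_{n,0}=\delta_n^n$. At $\delta_{n-1}$, since $H_{n-1}\ge\log n$,

$$B_{n,0}=\delta_{n-1}^{n-1}\,\frac{H_n}{H_{n-1}+e^{-H_{n-1}}}\ge\delta_{n-1}^{n-1}.$$

As $A_{n,0}=\delta^{n-1}$, the policy $\pi_n$ guarantees $\min\{\delta_{n-1}^{n-1},\delta_n^n\}$ on $[\delta_{n-1},\delta_n]$.

We have $\delta_n^n\ge e^{-\alpha_n}$, where $\alpha_n=ne^{-H_n}/H_n$. For $n\ge2$, the inequality $H_{n+1}\le n$ gives

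$$\log\frac{\alpha_{n+1}}{\alpha_n}\le\frac1{n(n+1)}-\frac1{(n+1)H_{n+1}}\le0.$$

Since $\alpha_2<0.3$ and $\alpha_4<0.24$, we obtain $\delta_n^n>0.74>e/(e+1)$ for $n\ge2$, and $\delta_n^n>0.786>c$ for $n\ge4$. Together with $\delta_1=e/(e+1)$, this proves the deterministic guarantee. It also proves the guarantee $c$ for $\delta\ge\delta_4$.

*The range $2/3\le\delta\le c^{1/3}$.* Split this range into

$$I_1=[2/3,c],\qquad I_2=[c,c^{1/2}],\qquad I_3=[c^{1/2},c^{1/3}].$$

On $I_n$ we have $\delta^n\le c\le\delta^{n-1}$. So we can choose $q\in[0,1]$ with $q\delta^{n-1}(1-\delta)=\delta^{n-1}-c$, which means $A_{n,q}=c$. Put $x=\delta/(1-\delta)=we^w$. Then

$$\mathbb E[\delta^{N-1}H_N]=cH_n+\frac{x(\delta^{n-1}-c)}{n+1}.$$

By (2), $B_{n,q}\ge c$ is equivalent to

$$D_n(x):=H_n+\frac{x(\delta^{n-1}/c-1)}{n+1}-w-e^{-w}\ge0.$$

Differentiating in $x$,

$$D_n'(x)=\frac{\delta^{n-1}(n-(n-1)\delta)/c-1}{n+1}-\frac{e^{-w}(1-e^{-w})}{1+w}.$$

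The first fraction is nondecreasing in $\delta$. The second decreases for $w\ge\log2$, and $W(2)>\log 2$. So $D_n$ is convex on $[2,\infty)$ and lies above its tangents there. We use one tangent for each $n$. The decimals below are rounded, and $D_1(2)=0$ holds exactly by the definition of $c$.

| $n$ | Interval containing $x$ | $x_0$ | $W(x_0)$ | $D_n(x_0)$ | $D_n'(x_0)$ |
|---|---|---|---|---|---|
| 1 | $[2,4]$ | 2 | 0.852606 | 0 | 0.0074 |
| 2 | $[3,8]$ | 5 | 1.326725 | 0.0175 | −0.0027 |
| 3 | $[7,12]$ | 9 | 1.679016 | 0.0486 | 0.0041 |

For $n=1$ the tangent is nonnegative on $x\ge2$. For $n=2,3$ it is at least $0.017-3(0.005)>0$ on the listed interval. Hence $B_{n,q}\ge c$ on $I_n$.

*The range $c^{1/3}\le\delta\le\delta_4$.* Here $A_{4,0}=\delta^3\ge c$. At the left endpoint, the previous step used $\pi_{3,1}=\pi_4$, so $B_{4,0}\ge c$. At the right endpoint, $B_{4,0}=\delta_4^4>c$. Since $B_{4,0}$ is smallest at an endpoint, it is at least $c$ throughout. ∎

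### Proof of Theorem 3

Since $w\sim\log(1/(1-\delta))$, we show that the loss has order $1/w$. Assume $w\ge5$ and put $n=\lceil e^w\rceil$.

*Guarantee.* We have $H_n\ge w$ and $n(1-\delta)\le2e^wr=2/w$. So $A_{n,0}$ and $B_{n,0}$ are both at least $\delta^n\ge1-2/w$. By Proposition 2, $\pi_n$ has competitive ratio at least $1-2/w$.

*Limit.* We use a standard two-distribution argument. For a distribution $F$, define

$$\ell_F(z)=z-\delta\,\mathbb E\max\{z,v_1\}=\delta\Big(rz-\int_z^\infty\bar F(t)\,dt\Big).$$

This function increases and vanishes at $V_F^*$. Set $M_0=0$. The process $\delta^k\max\{M_k,V_F^*\}$ starts at $V_F^*$, and its conditional expected decrease from time $k$ to $k+1$ is $\delta^k\ell_F(M_k)^+$. Optional stopping and Fatou's lemma give, for every policy,

$$V_F^*-V_F^\pi\ge\mathbb E\big[\delta^\tau(V_F^*-M_\tau)^+\big]+\mathbb E\sum_{k<\tau}\delta^k\ell_F(M_k)^+. \tag{5}$$

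Let $F_0$ be the unit exponential, and let $F_1$ be the law of $\min\{v,w\}$ for $v\sim F_0$. Both are MHR, and $V_{F_1}^*\le V_{F_0}^*=w$. For $z\in[w-\frac12,w-\frac14]$,

$$\ell_{F_1}(z)=\delta e^{-w}\big(z/w+1-e^{w-z}\big)\ge\delta e^{-w}(1.9-\sqrt e)\ge\delta e^{-w}/4.$$

Draw $v_i\sim F_0$, and run $\pi$ with the same seed on $(v_i)$ and on $(\min\{v_i,w\})$. On the event

$$\mathcal E=\{M_n\ge w-\tfrac12,\ M_{2n}\le w-\tfrac14\},$$

the two runs agree through time $2n$. If they stop before time $2n$, the first integrand in (5) is at least $\delta^{2n}/4$ under $F_0$. Otherwise, under $F_1$, the terms $n\le k<2n$ of the sum contribute at least $n\delta^{2n}e^{-w}/4\ge\delta^{2n}/4$.

The two losses therefore sum to at least $\mathbb P(\mathcal E)\delta^{2n}/4$. Since both benchmarks are at most $w$,

$$1-\rho_\delta(\mathcal F_{\rm mhr})\ge\frac{\mathbb P(\mathcal E)\,\delta^{2n}}{8w}.$$

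As $\delta\to1$, we have $\delta^{2n}\to1$ and

$$\mathbb P(\mathcal E)\to\exp(-2e^{1/4})-\exp(-e^{1/2}-e^{1/4})>0.$$

So the loss is at least a positive constant times $1/w$. ∎
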